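# Finite-Budget Guarantees for Ordinal Optimization under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

We study whether positive dependence between simulated designs, as induced by common random numbers, can harm ordinal optimization at a finite computing budget. We prove that if the outputs are associated, as they are when every simulator is monotone in the shared inputs, then the probability of false selection is at most $e$ times its value under independent sampling. This holds for any number of designs, any allocation, and any output distributions, and no smaller constant covers this class. A bound with an absolute constant extends to every system of pairwise comparisons, assuming only pairwise positive quadrant dependence. Conversely, among connected ordinal goals, only conjunctions of pairwise comparisons admit such a bound. For every other one, a small positive correlation can raise the error by a factor exponential in the budget. In particular, positive dependence can divide the error exponent for selecting one of $g$ good designs by $g$. We also obtain guarantees for sequential index procedures and, in one-factor models, for two-design tests with arbitrary boundaries.

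---

## 1. Introduction

When competing designs are compared by simulation, it is standard to drive them with common random numbers. If the simulators respond monotonically to the shared inputs, their outputs are positively dependent, and the variance of each estimated difference is reduced (see Glasserman and Yao 1992). In ordinal optimization (Ho, Sreenivas, and Vakili 1992), however, the quantity of interest is the probability of a wrong decision, which a variance comparison does not control. Selection procedures that are valid under common random numbers have therefore relied largely on normality, together with either Bonferroni's inequality or a special covariance structure (e.g., Nelson and Matejcik 1995).

The view that correlation helps ordinal decisions goes back at least to Deng, Ho, and Hu (1992). For general distributions, its theoretical support is asymptotic. Glasserman and Vakili (1994) and Dai and Chen (1997) give conditions under which positive dependence improves the exponential decay rate of the probability of false selection. Xiong, Juneja, and Fu (n.d.), whose paper is our starting point, extend the allocation theory of Chen et al. (2000) and Glynn and Juneja (2004) to dependent, light-tailed outputs. They show that if the best design is positively quadrant dependent with each competitor, then the decay rate of every allocation is at least its rate under independence. They also estimate the distance between the asymptotically optimal allocation and the finite-budget one.

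A comparison of limiting rates does not compare the two error probabilities at the budget actually used. It is not uniform in the number of designs, and it gives no information for heavy tails. For two designs, a standard convex-order argument (see Bentkus 2004) bounds the dependent error by $e$ times a log-concave majorant of the independent tail. That majorant, however, can exceed the true tail by an arbitrary factor. Constant-factor comparisons are known in neighboring problems, such as unions of dependent events (Pinelis's bound; see Kontorovich 2023) and the Simes test under negative dependence (Chi, Ramdas, and Wang 2024). We know of no published distribution-free comparison of this kind for selection.

This paper compares the error probabilities themselves. Our contributions are the following:

- For associated outputs, dependence multiplies the probability of false selection by at most $e$, whatever the number of designs, the allocation, and the marginal distributions. The constant is best possible, even for monotone simulators. Under the weaker dependence condition of Xiong, Juneja, and Fu, the bound holds with constant $4.31$.

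- For the event that at least one of an arbitrary family of pairwise comparisons goes wrong, the factor is at most $12$ under pairwise positive quadrant dependence. Under association it is at most $e+o(1)$ as the error probability tends to zero, uniformly in the number of designs.

- Among connected ordinal goals, a constant-factor guarantee holds exactly for the conjunctions of pairwise comparisons. For the softened goals used in ordinal optimization (cf. Lau and Ho 1997), we determine the worst-case loss of exponent under association.

- The factor $e$ extends to a class of fully sequential index procedures. When two designs share one scalar monotone factor, we obtain the sharp factor $2$ for crossing any deterministic boundary.

These results limit the harm that dependence can do; they do not estimate its benefit, which can be large. The constant $e$ is approached with one replication per design. For sample means with a fixed, larger number of replications per design, we show only that the best constant lies between $2$ and $e$. We do not claim that $4.31$ or $12$ is sharp.

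Section 2 sets up the problem and proves the sharp bound for selection. Section 3 treats general ordinal goals, Section 4 treats sequential procedures, and Section 5 concludes. The two longest proofs are in the Appendix.

## 2. Problem Formulation & the Selection Bound

There are $k\ge2$ designs, and design 1 is the best. Replication $j$ of design $i$ has output $J_{ij}$. The vectors $(J_{1j},\dots,J_{kj})$, $j\ge1$, are independent copies of $(J_1,\dots,J_k)$. An allocation gives design $i$ its first $n_i\ge1$ replications, with sample mean $\bar J_i(n_i)$. False selection is the event

$$FS=\Big\{\bar J_1(n_1)\le\max_{i\ge2}\bar J_i(n_i)\Big\}.$$

We write $P$ for the actual law of the outputs. We write $P_0$ for independent sampling, under which the $k$ output sequences keep their own laws but are independent of one another. The corresponding expectations are $E$ and $E_0$. None of our upper bounds needs a moment condition.

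### 2.1 Notation

A pair $(X,Y)$ is *positively quadrant dependent* (PQD) if $P(X\le x,Y\le y)\ge P(X\le x)P(Y\le y)$ for all $x,y$. Equivalently,

$$P(X\in A,\ Y\in B)\le P(X\in A)P(Y\in B)\tag{1}$$

for every lower half-line $A$ and upper half-line $B$, open or closed. A random vector is *associated* if any two bounded nondecreasing measurable functions of it have nonnegative covariance. We work under one of two assumptions.

**Assumption 1.** *Every pair $(J_i,J_l)$, $i\ne l$, is PQD.*

**Assumption 2.** *The vector $(J_1,\dots,J_k)$ is associated.*

Assumption 2 implies Assumption 1. It holds in every *monotone model*, meaning that all the $J_i$ are nondecreasing functions of one collection of independent inputs (Esary, Proschan, and Walkup 1967). It also holds for Gaussian outputs with nonnegative correlations (Pitt 1982).

A *score* $Z_i$ for design $i$ is a real, measurable, nondecreasing function of finitely many outputs of that design. Sample means and sample quantiles are scores.

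**Lemma 1.** *(i) If $(J_i,J_l)$ is PQD, so is any pair of scores $(Z_i,Z_l)$. Under Assumption 2, any vector of scores is associated.*

*(ii) Any random vector $Z$ can be written as $Z_i=Q_i(V_i)$ almost surely, where $Q_i$ is the quantile function of $Z_i$ and $V_i$ is uniform on $(0,1)$. The vector $V$ can be chosen to inherit association, independence, and the PQD property of any pair from $Z$.*

**Proof:** Given independent PQD pairs, a nondecreasing function of their first coordinates and a nondecreasing function of their second coordinates form a PQD pair (Lehmann 1966, Theorem 1). Association is preserved by joining independent associated vectors and by applying nondecreasing functions (Esary, Proschan, and Walkup 1967). This proves (i).

For (ii), let $H_i$ be the distribution function of $Z_i$. Take independent uniform variables $W_i$, independent of $Z$, and use the distributional transform

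$$V_i=(1-W_i)H_i(Z_i-)+W_iH_i(Z_i).$$

Then $V_i$ is uniform and $Z_i=Q_i(V_i)$ almost surely. Since $V_i$ is nondecreasing in $(Z_i,W_i)$, the same preservation results apply. □

**Definition 1.** *A Borel set $D\subset\mathbb R^2$ is a **reversal set** if $(x,y)\in D$, $x'\le x$, and $y'\ge y$ imply $(x',y')\in D$.*

The main example is $\{(x,y):x\le y+c\}$, where $c$ is a fixed margin. Given reversal sets $D_{il}$, some possibly empty, write

$$G_{il}=\{(Z_i,Z_l)\in D_{il}\}.$$

This is the event that design $i$ looks too poor relative to design $l$. The preimage of a reversal set under $(Q_i,Q_l)$ has the same monotonicity on $(0,1)^2$. By Lemma 1(ii), we may therefore assume uniform marginals when bounding unions of the $G_{il}$.

### 2.2 Bounding the Probability of False Selection

Inequality (1) controls only quadrants. The next lemma covers a reversal set by a weighted family of quadrants whose total cost under independence is at most $e$ times the probability of the set. The weights are those of randomized doubling in online bidding (see Chrobak et al. 2008).

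**Lemma 2.** *Let $Z$ be any random vector, and let $P_0$ be the product of its marginals. Fix $i$ and put $G=\bigcup_{l\ne i}G_{il}$.*

*(i) If $(Z_i,Z_l)$ is PQD, then $P(G_{il})\le eP_0(G_{il})$.*

*(ii) If $(Z_i,Z_l)$ is PQD for every $l\ne i$, then $P(G)\le\frac{e^2}{e-1}P_0(G)$.*

*(iii) If $Z$ is associated, then $P(G)\le eP_0(G)$.*

*Parts (ii) and (iii) also hold for $\bigcup_{l\ne i}G_{li}$.*

**Proof:** Take the marginals to be uniform. For $s\in(0,1)$, define

$$B(s)=\bigcup_{l\ne i}\{(s,Z_l)\in D_{il}\},\qquad \rho_l(s)=P\big((s,Z_l)\in D_{il}\big),\qquad r(s)=1-\prod_{l\ne i}(1-\rho_l(s)).$$

Then $P_0(G)=\int_0^1r(s)\,ds$. If $G$ occurs, so does $B(s)$ for every $s\in[Z_i/e,Z_i]$, and this interval has mass one under $ds/s$. Hence

$$P(G)\le\int_0^1P\big(Z_i\le es,\ B(s)\big)\,\frac{ds}{s}.\tag{2}$$

Suppose $Z$ is associated. The event $B(s)$ is increasing, so the probability in (2) is at most $es\,P(B(s))$. The complement of $B(s)$ is an intersection of decreasing events, so $P(B(s))\le r(s)$. This proves (iii).

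Under the hypothesis of (ii), the union bound and (1) show that the probability in (2) is at most $es\min\{1,\sum_l\rho_l(s)\}$. With only one nonempty set $D_{il}$, this gives (i). In general,

$$r(s)\ge1-\exp\Big(-\sum_l\rho_l(s)\Big)\ge(1-e^{-1})\min\Big\{1,\sum_l\rho_l(s)\Big\},$$

which gives (ii). The last assertion follows on replacing $Z$ by $-Z$. □

**Theorem 1.** *For every $k$, every allocation, and all marginal distributions, the following hold.*

*(i) Under Assumption 2,*
$$P(FS)\le e\,P_0(FS).$$
*More generally, for any scores and any $1\le m<k$,*
$$P\Big(\min_{i\le m}Z_i\le\max_{i>m}Z_i\Big)\le e\,P_0\Big(\min_{i\le m}Z_i\le\max_{i>m}Z_i\Big).$$

*(ii) If only the pairs $(J_1,J_i)$, $i\ge2$, are assumed PQD, then $P(FS)\le\frac{e^2}{e-1}P_0(FS)\le4.31\,P_0(FS)$.*

**Proof:** Both bounds on $P(FS)$ follow from Lemmas 1 and 2 with $D_{1l}=\{x\le y\}$.

For general $m$, put $S=\min_{i\le m}Z_i$ and $T=\max_{i>m}Z_i$. This pair is associated, so Lemma 2(i) gives $P(S\le T)\le eP(S^*\le T^*)$, where $S^*$ and $T^*$ are independent with the $P$-laws of $S$ and $T$. Association also gives $P(S>t)\ge P_0(S>t)$ and $P(T\le t)\ge P_0(T\le t)$ for all $t$. Since $S$ and $T$ are independent under $P_0$, it follows that $P(S^*\le T^*)\le P_0(S\le T)$. □

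Taking logarithms in part (ii) recovers the rate comparison of Xiong, Juneja, and Fu. Part (i) has the following consequence for the finite-budget allocation problem.

**Corollary 1.** *Fix the marginal distributions and the total budget. An allocation that minimizes $P_0(FS)$ is minimax within a factor $e$ over all associated joint laws with those marginals.*

**Proof:** Its worst-case error is at most $e\min P_0(FS)$. Independent outputs are associated, so every allocation has worst-case error at least $\min P_0(FS)$. □

### 2.3 Sharpness of the Constant

Monotone models form a smaller class than associated vectors, but they already require the constant $e$. The following construction was suggested by the run patterns used for non-overlapping codes (see Blackburn 2015).

**Theorem 2.** *For every $k\ge2$ and $\varepsilon>0$, there is a monotone model with bounded outputs in which design 1 has the unique largest mean and, with one replication per design,*

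$$0<P_0(FS)<\varepsilon,\qquad P(FS)\ge(e-\varepsilon)P_0(FS).$$

**Proof:** Let $m$ be a large integer, $d=m^3$, and $\theta=m/(m+1)$. The inputs are independent bits $\xi_1,\dots,\xi_d$ with $P(\xi_t=0)=\theta$. Put $\xi_0=1$. Call $t$ *reachable* if $\xi_t=1$ and successive ones in $\xi_0,\dots,\xi_t$ are at most $m$ positions apart.

Let $f$ be the position of the last one, and let $g$ be the last reachable position. If the ones mark arrivals, then $f$ is the last arrival and $g$ is the end of the first cluster. Both are nondecreasing in the bits, and $g\le f$. Set $J_1=f$, $J_2=g+\frac12$, and $J_i=-1$ for $i\ge3$. Then $FS=\{f\le g\}$.

Let $u_t$ be the probability that $t$ is reachable, with $u_0=1$ and $u_t=0$ for $t<0$. Conditioning on the position of the preceding one gives

$$u_t=\sum_{r=1}^m(1-\theta)\theta^{r-1}u_{t-r}.$$

Thus $v_t=\theta^{-t}u_t$ satisfies $v_t=\frac1m\sum_{r=1}^mv_{t-r}$. It is the probability that a random walk started at zero, with steps uniform on $\{1,\dots,m\}$, visits $t$. In particular, $v_t\le1$ and $\sum_{t=0}^dv_t\ge d/m=m^2$.

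With shared inputs, $f=g=t$ exactly when $t$ is reachable and all later bits vanish. Therefore

$$P(FS)=\sum_{t=0}^du_t\theta^{d-t}=\theta^d\sum_{t=0}^dv_t.$$

Also, $P(f\le t)=\theta^{d-t}$ and $P(g=t)=u_t\theta^{\min(m,d-t)}$. Hence

$$P_0(FS)=\theta^d\sum_{t=0}^dv_t\theta^{\min(m,d-t)}\le\theta^d\Big(\theta^m\sum_{t=0}^dv_t+m\Big).$$

It follows that $P_0(FS)/P(FS)\le\theta^m+1/m$, which tends to $1/e$. Both probabilities are at most $(d+1)\theta^d$, which tends to zero. Finally, $E(f-g)\ge1-P(FS)>\frac12$ for large $m$, so design 1 has the largest mean. □

## 3. General Ordinal Goals

In false selection, every comparison involves the same design. We now remove this restriction and then determine how far the guarantee extends.

### 3.1 Systems of Pairwise Comparisons

**Theorem 3.** *Let $Z_1,\dots,Z_k$ be scores and let $D_{il}$ be arbitrary reversal sets. Put $F=\bigcup_{i\ne l}G_{il}$ and $p=P_0(F)$.*

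*(i) Under Assumption 1, $P(F)\le12p$.*

*(ii) There is an absolute constant $C$ such that, under Assumption 2 and for $0<p<1$,*
$$P(F)\le\Big(e+\frac{C}{\log(1/p)}\Big)p.$$

The proof is in the Appendix. By Theorem 2, the leading constant in (ii) cannot be lowered.

Summing Lemma 2(i) over the pairs would not suffice, because $\sum P_0(G_{il})$ can exceed $p$ by a factor that grows with $k$. The theorem covers complete and partial ranking, subset selection with fixed margins, and simultaneous fixed-width confidence intervals for any family of differences. Under Assumption 1, any such procedure with error at most $\alpha/12$ under independent sampling has error at most $\alpha$ under dependent sampling.

### 3.2 Characterizing the Protected Goals

An *ordinal goal* is a nonempty set $\Gamma$ of acceptable rankings of the designs. The goal fails, an event denoted by $F_\Gamma$, if some way of breaking ties among the scores gives a ranking outside $\Gamma$.

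**Definition 2.** *A goal is **pairwise** if there is a set $\mathcal H$ of ordered pairs such that $\Gamma$ consists of all rankings that place $i$ above $l$ for every $(i,l)\in\mathcal H$. A goal is **connected** if any two of its rankings are joined by exchanges of adjacent designs that never leave $\Gamma$.*

Selecting the best design, selecting the best $m$, and ranking all designs are pairwise goals. Requiring the top-ranked design to be one of $g$ good designs, with $2\le g<k$, is connected but not pairwise.

**Theorem 4.** *(i) If $\Gamma$ is pairwise, then $P(F_\Gamma)\le12P_0(F_\Gamma)$ for all scores under Assumption 1.*

*(ii) If $\Gamma$ is connected and not pairwise, there is a monotone Gaussian model, with unit variances and true ranking in $\Gamma$, with the following property. For some $c>0$, sample means based on $n$ replications per design satisfy*
$$P(F_\Gamma)\ge e^{cn}P_0(F_\Gamma)>0$$
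*for all large $n$. Only one pair of designs need be correlated, and its correlation can be arbitrarily small.*

The proof is in the Appendix. The distinction has a simple explanation. A pairwise error needs one score to move down relative to another, and positive dependence works against this. Every other connected goal has an instance whose most likely failure moves two scores in the same direction, and positive dependence makes that easier.

### 3.3 Softened Goals

We next quantify the loss for the alignment goals of ordinal optimization. Designs $1,\dots,g$ are good. The $s$ designs with the highest scores are retained, and the goal is to retain at least $a$ good ones, where $1\le a\le\min(g,s)$. Put

$$u=g-a+1,\qquad w=s-a+1,\qquad \nu=\max(u,w).$$

We assume $w\le k-g$, since otherwise failure is impossible. Let $S$ be the $u$th smallest good score, and let $T$ be the $w$th largest of the other scores. Then $F_\Gamma=\{S\le T\}$.

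**Lemma 3.** *Let $N$ count the occurrences among finitely many events, and let $N_0$ be the count for independent events with the same probabilities. Then $P(N\ge w)\le3P(N_0\ge w)^{1/w}$ for every integer $w\ge1$.*

**Proof:** Suppose $\theta=P(N\ge w)>0$. Give each event $A$ the weight $\min\{P(A),\theta\}$. The total weight is at least $E[N;N\ge w]\ge w\theta$.

Make each event of weight at least $\theta/2$ a group by itself, and collect the others greedily into groups of weight in $[\theta/2,\theta]$. The weight left over is less than $\theta/2$, so there are at least $w$ groups. Under independence, each group contains an occurrence with probability at least $1-e^{-\theta/2}\ge\theta/3$. Thus $P(N_0\ge w)\ge(\theta/3)^w$. □

**Theorem 5.** *For an alignment goal with $p=P_0(F_\Gamma)>0$, Assumption 2 implies*

$$P(F_\Gamma)\le25\,p^{1/\nu}\big(1+\log(1/p)\big).$$

*The exponent is best possible: in some monotone model, sample means based on $n$ replications per design satisfy $P(F_\Gamma)=p^{1/\nu}$ for every $n$, with $p\to0$.*

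**Proof:** By Lemma 3 and the independence of $S$ and $T$ under $P_0$, for every $t$,

$$P(S\le t)P(T\ge t)\le9\big[P_0(S\le t)P_0(T\ge t)\big]^{1/\nu}\le9p^{1/\nu}=:\eta.$$

We may assume $\eta\le1$. Let $Q$ be the quantile function of $S$ under $P$, so that $P(S\le Q(x))\ge x$. The pair $(S,T)$ is associated, and Lemma 2(i) gives

$$P(S\le T)\le e\int_0^1P(T\ge Q(x))\,dx\le e\int_0^1\min\{1,\eta/x\}\,dx=e\eta\big(1+\log(1/\eta)\big).$$

This proves the bound.

For sharpness, let $W$ be a shared standard normal input, with distribution function $\Phi$. If $\nu=u$, give $u$ good designs the output $1+W$, the other good designs the output $2$, and all remaining designs the output $0$. Failure occurs exactly when all $u$ random sample means are nonpositive.

If $\nu=w$, give the good designs the output $1$, give $w$ others the output $W$, and give the rest the output $0$. Failure occurs exactly when all $w$ random sample means are at least $1$. In either case, $P(F_\Gamma)=\Phi(-\sqrt n)$ and $p=\Phi(-\sqrt n)^\nu$. □

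For $s=a=1$ we have $\nu=g$. Independent sampling gives $g$ separate chances for a good design to finish first, and common random numbers can reduce these to one.

## 4. Sequential Procedures

We first consider *index procedures*. Each design has a cap $N_i$ and indices $I_i(1),\dots,I_i(N_i)$, where $I_i(r)$ is a score based on its first $r$ outputs. Examples are the sample mean and the sample mean plus a bonus depending on $r$.

- **Step 1.** Take one replication of every design.
- **Step 2.** Let the *leader* be the design with the largest current index, with ties going to the larger label.
- **Step 3.** If the leader has reached its cap, select it and stop. Otherwise, take its next replication and return to Step 2.

Let $n_i$ be the number of replications given to design $i$, and let $FS$ be the event that design 1 is not selected.

**Theorem 6.** *Under Assumption 2, every index procedure satisfies*

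$$P(FS)\le eP_0(FS),\qquad E[n_i]\le e\big(E_0[n_i]+N_iP_0(FS)\big)\quad(1\le i\le k).$$

**Proof:** We use the running-minimum description of index rules (cf. Weber 1992; Li, Fan, and Hong 2025). The variables $Z_i(r)=\min_{t\le r}I_i(t)$ and $Z_i=Z_i(N_i)$ are scores.

If design $i$ is selected, each of its index values led at some time. When the value $Z_i$ led, every other design $l$ had a current index of at least $Z_l$. Hence the selected design maximizes $Z_i$, with ties going to the larger label. Thus $FS=\{Z_1\le\max_{i\ge2}Z_i\}$, and Theorem 1 gives the first bound.

For $i\ge2$ and $1\le r<N_i$,

$$\{n_i>r\}\subset\{Z_1\le Z_i(r)\}\subset\{n_i>r\}\cup FS.$$

The first inclusion holds because each of the first $r$ indices of design $i$ must have led. For the second, suppose design 1 is selected. When $Z_1$ led, the current index of design $i$ was below $Z_1\le Z_i(r)$, so that design already had more than $r$ replications.

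Lemma 2(i) now gives $P(n_i>r)\le e[P_0(n_i>r)+P_0(FS)]$, which also holds trivially for $r=0$. Sum over $r$. For design 1, use $E[n_1]\le N_1\le E_0[n_1]+N_1P_0(FS)$. □

Elimination procedures compare entire paths, and do not in general reduce to one score per design. For two designs we can treat them under a stronger assumption.

**Assumption 3.** *For $i=1,2$, $J_i=\varphi_i(U,\xi_i)$, where $U,\xi_1,\xi_2$ are independent, $U$ is real, and $\varphi_i$ is nondecreasing in $U$.*

This includes inverse-transform sampling from one common uniform variable, and Gaussian pairs with nonnegative correlation.

**Theorem 7.** *Let $\Delta=(J_{2j}-J_{1j})_{j\le n}$. Under Assumption 3, every convex Borel set $K\subset\mathbb R^n$ satisfies*

$$P(\Delta\notin K)\le2P_0(\Delta\notin K).$$

*The constant is best possible for every $n$. In particular, dependence at most doubles the probability that the partial sums of the differences ever reach a given deterministic upper boundary.*

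**Proof:** Let $U_j$ be the shared input in replication $j$, and let $U'_j$ be an independent copy. Giving $U'_j$ to design 1 and $U_j$ to design 2 produces a vector $\Delta'$ with the $P_0$-law of $\Delta$. Condition on the private inputs and on the unordered pairs $\{U_j,U'_j\}$. By monotonicity,

$$\Delta_j=c_j+\epsilon_j(b_j-a_j),\qquad \Delta'_j=c_j+\epsilon_j(b_j+a_j),$$

where $a_j,b_j\ge0$ and the $\epsilon_j$ are independent fair signs. Thus $\Delta$ has the conditional law of $(c_j+\theta_j\epsilon_j(a_j+b_j))_j$ for some $\theta_j\in[0,1]$.

What remains is the contraction argument for random signs (see Kwapień and Woyczyński 1992). Order the coordinates by decreasing $\theta_j$. Let $S_r$ agree with $\Delta'$ in the first $r$ coordinates and with $c$ in the others. The contracted vector is a convex combination of $S_0,\dots,S_n$, so if it is outside $K$, then some $S_r$ is outside $K$. The first such $S_r$ is the midpoint of $\Delta'$ and the vector obtained by reversing all later signs. These two vectors have the same conditional law, and at least one is outside $K$. This proves the inequality. For boundaries, let $K$ be the set of paths that stay below the boundary through time $n$, and let $n\to\infty$.

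For sharpness, take $J_1=U+2nB_1$ and $J_2=U+\eta-2nB_2$, where $U$ is uniform on $(0,1)$, the $B_i$ are independent fair bits, and $0<\eta<1$. With $K=\{x:\sum_jx_j<0\}$, we have $P(\Delta\notin K)=4^{-n}$, while $P_0(\Delta\notin K)\to4^{-n}/2$ as $\eta\to0$. □

The last example is monotone in $(U,B_1,1-B_2)$. It therefore also gives the lower bound $2$ for replicated sample means stated in Section 1.

## 5. Conclusions

We have compared dependent and independent sampling at finite budgets, with no restriction on the marginal distributions. For selecting the best design from associated outputs, independence is least favorable up to the sharp factor $e$. An absolute constant also protects every conjunction of pairwise comparisons, and no other connected ordinal goal has this protection. Guarantees of correct selection for the procedures studied here can thus be transferred to common random numbers by dividing the error level by a constant, whereas guarantees for softened goals in general cannot. It remains open whether Theorem 7 holds, with some absolute constant, for arbitrary PQD pairs.

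## Appendix

This appendix proves Theorems 3 and 4.

**Proof of Theorem 3:** Take the $Z_i$ to be uniform on $(0,1)$. We repeatedly use Harris's inequality, that is, the association of independent variables. After reversing coordinates, it shows that two coordinatewise monotone events are nonpositively correlated under $P_0$ if they depend on every shared coordinate in opposite directions.

The plan is to set aside scores that are likely to cause a failure by themselves, and to show that the remaining pairwise events overlap little. Truncation of this type is familiar from generalized U-statistics (cf. Klass and Nowicki 1997).

*Step 1: Extreme scores.* Define

$$r_i(x)=1-\prod_{l\ne i}\big[1-P((x,Z_l)\in D_{il})\big],\qquad c_l(y)=1-\prod_{i\ne l}\big[1-P((Z_i,y)\in D_{il})\big].$$

Each $r_i$ is nonincreasing, and each $c_l$ is nondecreasing. Let $i^*$ be the smallest index maximizing $r_i(Z_i)$. Given $Z_i=x$, both $\{i^*=i\}$ and $\bigcup_lG_{il}$ are increasing in the other coordinates. Hence

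$$P_0(F,\ i^*=i\mid Z_i=x)\ge r_i(x)\,P_0(i^*=i\mid Z_i=x).$$

Integrating and summing gives $E_0\max_ir_i(Z_i)\le p$. Symmetrically, $E_0\max_lc_l(Z_l)\le p$.

For $\delta\in(0,1)$, put $L_i=\{r_i(Z_i)>\delta\}$ and $U_l=\{c_l(Z_l)>\delta\}$. Write $\pi(\delta)=P_0(\bigcup_iL_i)$ and $\pi'(\delta)=P_0(\bigcup_lU_l)$. We have shown that

$$\int_0^1\pi(\delta)\,d\delta\le p,\qquad\int_0^1\pi'(\delta)\,d\delta\le p.\tag{3}$$

In particular, $\pi(\delta)$ and $\pi'(\delta)$ are at most $p/\delta$. By independence under $P_0$,

$$\lambda:=\sum_iP(L_i)+\sum_lP(U_l)\le-\log(1-\pi(\delta))-\log(1-\pi'(\delta)).\tag{4}$$

*Step 2: Truncated comparisons.* Put $h=-\log(1-\delta)$ and

$$D^\circ_{il}=D_{il}\cap\{(x,y):r_i(x)\le\delta,\ c_l(y)\le\delta\}.$$

Let $\bar D_{il}$ consist of the points $(x,y)$ with $x\le x'$ and $y\ge y'$ for some $(x',y')\in D^\circ_{il}$. This is a reversal set contained in $D_{il}$. It is obtained from $D^\circ_{il}$ by adding two rectangles, one on which $r_i(x)>\delta$ and one on which $c_l(y)>\delta$. Let $M^\circ_{il}$ and $M_{il}$ be the events that $(Z_i,Z_l)$ lies in $D^\circ_{il}$ and in $\bar D_{il}$, respectively.

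For all $x$ and $y$,

$$\sum_{l\ne i}P\big((x,Z_l)\in\bar D_{il}\big)\le h,\qquad\sum_{i\ne l}P\big((Z_i,y)\in\bar D_{il}\big)\le h.\tag{5}$$

Indeed, whenever $r_i(x')\le\delta$, the sections of the sets $D_{il}$ at $x'$ have total probability at most $-\log(1-r_i(x'))\le h$. These sections grow as $x'$ decreases, and their unions over such $x'$ contain the sections of $\bar D_{il}$ at $x$. This proves the first inequality, and the second is symmetric.

Write $m=\sum P_0(M_{il})$ and $m^\circ=\sum P_0(M^\circ_{il})$. Since $M_{il}\setminus M^\circ_{il}\subset L_i\cup U_l$, (5) gives

$$m\le m^\circ+h\lambda.\tag{6}$$

Now sum $P_0(M_{il}\cap M_{i'l'})$ over ordered pairs of distinct comparisons. Conditioning on the shared score and using (5), the terms with $i=i'$ contribute at most $hm$, as do those with $l=l'$. In every other term, each shared score enters the two events in opposite directions, so the term is at most $P_0(M_{il})P_0(M_{i'l'})$. Thus

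$$\sum_{(i,l)\ne(i',l')}P_0(M_{il}\cap M_{i'l'})\le m^2+2hm.\tag{7}$$

Every $M_{il}$ implies $F$. The Cauchy–Schwarz inequality, applied to the number of these events that occur, gives $p\ge m/(1+m+2h)$. For $p<1$, therefore,

$$m\le\frac{(1+2h)p}{1-p}.\tag{8}$$

*Step 3: Proof of (i).* The event $F$ is covered by the events $L_i$, $U_l$, and $M_{il}$. Lemma 2(i) gives $P(F)\le\lambda+em$. We may assume $p\le1/12$. With $\delta=2/5$, (4) gives $\lambda\le5.7p$, and (8) gives $em\le6.1p$. Hence $P(F)\le12p$.

*Step 4: Proof of (ii).* Put

$$A_i=L_i\cap\bigcup_lG_{il},\qquad A'_l=U_l\cap\bigcup_iG_{il}.$$

The union of all the events $A_i$, $A'_l$, and $M^\circ_{il}$ is exactly $F$. Let $W$ be the sum of their $P_0$-probabilities. Restricting a reversal set to a lower interval in $x$, or to an upper interval in $y$, leaves a reversal set. Lemma 2(iii) therefore applies to each $A_i$ and $A'_l$, while Lemma 2(i) applies to each $M_{il}$. By (6),

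$$P(F)\le e(W+h\lambda).$$

To bound $W$, we sum the $P_0$-probabilities of intersections over unordered pairs of these events.

- For pairs among the $A_i$ and $A'_l$, enlarge the events to $L_i$ and $U_l$. Any two of the latter are independent or oppositely monotone. The contribution is at most $\lambda^2/2$.

- The event $A_i$ is disjoint from $M^\circ_{il}$. For $i'\ne i$, the events $L_i$ and $M_{i'l}$ are independent or oppositely monotone. The same reasoning applies to $A'_l$. The contribution of the mixed pairs is at most $\lambda m$.

- By (7), pairs among the $M^\circ_{il}$ contribute at most $m^2/2+hm$.

Bonferroni's inequality gives $W\le p+(\lambda+m)^2/2+hm$. Hence

$$P(F)\le e\Big[p+\tfrac12(\lambda+m)^2+h(\lambda+m)\Big].\tag{9}$$

Let $\ell=\log(1/p)$. The interval $[p^{1/3},p^{1/6}]$ has mass $\ell/6$ under $d\delta/\delta$. By (3), it contains a point $\delta$ with

$$\delta\big(\pi(\delta)+\pi'(\delta)\big)\le12p/\ell.$$

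For $p$ below an absolute constant, this choice gives $h\le2\delta$, $\lambda\le24p/(\delta\ell)$, and $m\le3p$. Consequently,

$$h\lambda\le48p/\ell,\qquad hm=O(p^{7/6}),\qquad(\lambda+m)^2=O(p^{4/3}),$$

with absolute implied constants. Substitution in (9) proves (ii) for small $p$. Part (i) covers the remaining values after $C$ is enlarged. □

**Proof of Theorem 4:** For a pairwise goal, $F_\Gamma=\bigcup_{(i,l)\in\mathcal H}\{Z_i\le Z_l\}$, so part (i) follows from Theorem 3.

For part (ii), identify each ranking with the open cone of vectors in $\mathbb R^k$ that have that ranking. Let $\mathcal F$ be the union of the closures of the unacceptable cones. It is nonempty, since the goal that accepts every ranking is pairwise. Put $\Omega=\mathbb R^k\setminus\mathcal F$ and $d(z)=\operatorname{dist}(z,\mathcal F)$.

The open set $\Omega$ contains the acceptable cones and the relatively open walls between adjacent acceptable cones, and it lies in the closure of their union. Since $\Gamma$ is connected, so is $\Omega$.

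*Step 1: There is a point $\mu\in\Omega$ with distinct coordinates such that*

$$d(\mu)\ne|\mu_i-\mu_l|/\sqrt2\quad\text{for all }i\ne l.\tag{10}$$

Suppose not. By continuity, at every point of $\Omega$ the function $d$ equals one of the linear functions $(z_i-z_l)/\sqrt2$. It is therefore piecewise affine along any segment in $\Omega$. The function

$$d(z)^2-|z|^2=\inf_{x\in\mathcal F}\big(|x|^2-2z^Tx\big)$$

is concave. Since $d>0$ on $\Omega$, the slope of $d$ can only decrease at a breakpoint. Thus $d$ is concave along every segment in $\Omega$, and is bounded below there by the smaller of its endpoint values.

We now use the usual local-to-global argument for convexity. Fix $z\in\Omega$. The set of $y\in\Omega$ with $[z,y]\subset\Omega$ is nonempty and open. The preceding lower bound shows that it is also closed in $\Omega$. By connectedness it is all of $\Omega$, so $\Omega$ is convex.

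Let $\mathcal H$ consist of the pairs $(i,l)$ for which $z_i>z_l$ throughout $\Omega$. Every acceptable ranking respects $\mathcal H$. Given an unacceptable ranking, draw a segment from an acceptable cone to its cone. Choose it generically, so that each of its points lies on at most one hyperplane $\{z_i=z_l\}$.

The first point of the segment outside $\Omega$ lies on a wall between an acceptable and an unacceptable cone. Near this point, $\Omega$ coincides with a half-space, say $\{z_i>z_l\}$. By convexity, all of $\Omega$ lies in this half-space, so $(i,l)\in\mathcal H$. The segment ends on the other side, so the given ranking violates $\mathcal H$. Hence $\Gamma$ is pairwise, a contradiction.

*Step 2: The nearest failure moves two scores in the same direction.* Let $x\in\mathcal F$ be nearest to $\mu$, and put $v=x-\mu\ne0$. Partition the designs into blocks on which $x$ is constant, with different blocks having different values. A small common shift of the coordinates in one block keeps $x$ in $\mathcal F$. By minimality, $v$ sums to zero on each block.

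Thus $v$ has at least two nonzero entries. If it had exactly two, say $v_i$ and $v_l$, then $x_i=x_l$ and $v_i=-v_l$. This would give $|v|=|\mu_i-\mu_l|/\sqrt2$, contrary to (10). So $v$ has at least three nonzero entries, and $v_av_b>0$ for some $a\ne b$.

*Step 3: Correlating those two designs.* Let the outputs be Gaussian with mean $\mu$ and covariance matrix $\Sigma$, which equals the identity except that $\Sigma_{ab}=\Sigma_{ba}=\rho\in(0,1)$. This is a monotone model, since designs $a$ and $b$ can share one normal input with coefficient $\sqrt\rho$. For all sufficiently small $\rho$,

$$v^T\Sigma^{-1}v=|v|^2-2\rho v_av_b+O(\rho^2)<|v|^2.$$

Under independent sampling, failure requires the vector of sample means to be at distance at least $|v|$ from $\mu$. Therefore

$$\limsup_{n\to\infty}\frac1n\log P_0(F_\Gamma)\le-\tfrac12|v|^2.$$

The point $x$ is a limit of interior points of $\mathcal F$. Integrating the Gaussian density over small balls around those points gives

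$$\liminf_{n\to\infty}\frac1n\log P(F_\Gamma)\ge-\tfrac12v^T\Sigma^{-1}v.$$

Also $P_0(F_\Gamma)>0$, because $\mathcal F$ has interior points. Part (ii) follows with any $0<c<\frac12(|v|^2-v^T\Sigma^{-1}v)$. □

## References

Bentkus, V. 2004. On Hoeffding's inequalities. *Annals of Probability* **32** 1650–1673.

Blackburn, S.R. 2015. Non-overlapping codes. *IEEE Transactions on Information Theory* **61** 4890–4894.

Chen, C.H., J. Lin, E. Yücesan, S.E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* **10** 251–270.

Chi, Z., A. Ramdas, R. Wang. 2024. Multiple testing under negative dependence. arXiv:2212.09706.

Chrobak, M., C. Kenyon, J. Noga, N.E. Young. 2008. Incremental medians via online bidding. *Algorithmica* **50** 455–478.

Dai, L., C.H. Chen. 1997. Rates of convergence of ordinal comparison for dependent discrete event dynamic systems. *Journal of Optimization Theory and Applications* **94** 29–54.

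Deng, M., Y.C. Ho, J.Q. Hu. 1992. Effect of correlated estimation errors in ordinal optimization. *Proceedings of the Winter Simulation Conference*.

Esary, J.D., F. Proschan, D.W. Walkup. 1967. Association of random variables, with applications. *Annals of Mathematical Statistics* **38** 1466–1474.

Glasserman, P., P. Vakili. 1994. Comparing Markov chains simulated in parallel. *Probability in the Engineering and Informational Sciences* **8** 309–326.

Glasserman, P., D.D. Yao. 1992. Some guidelines and guarantees for common random numbers. *Management Science* **38** 884–908.

Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference* 577–585.

Ho, Y.C., R. Sreenivas, P. Vakili. 1992. Ordinal optimization of DEDS. *Discrete Event Dynamic Systems* **2** 61–88.

Klass, M.J., K. Nowicki. 1997. Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized U-statistics. *Annals of Probability* **25** 1471–1501.

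Kontorovich, A. 2023. Decoupling maximal inequalities. arXiv:2302.14150.

Kwapień, S., W.A. Woyczyński. 1992. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, Boston.

Lau, T.W.E., Y.C. Ho. 1997. Universal alignment probabilities and subset selection for ordinal optimization. *Journal of Optimization Theory and Applications* **93** 455–489.

Lehmann, E.L. 1966. Some concepts of dependence. *Annals of Mathematical Statistics* **37** 1137–1153.

Li, Z., W. Fan, L.J. Hong. 2025. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science* **71** 1238–1259.

Nelson, B.L., F.J. Matejcik. 1995. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science* **41** 1935–1945.

Pitt, L.D. 1982. Positively correlated normal variables are associated. *Annals of Probability* **10** 496–499.

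Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* **2** 1024–1033.

Xiong, X., S. Juneja, M.C. Fu. n.d. Asymptotically optimal simulation allocation under dependent sampling. Manuscript.
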